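# Envy-Freeness by Arbitrary Parts for Mixed Manna

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksandrov and Walsh proved that a mixed manna with additive utilities has an allocation that is envy-free up to one item (EF1) for the goods, for the bads and for all items together. We replace their partition by sign with an arbitrary partition of the items. With general additive utilities and any two parts, we compute in polynomial time an allocation that is EF1 for each part and for the whole. With $n$ agents and any number of parts, we prove non-constructively that some allocation is EF1 for the whole and for all but fewer than $2n^2$ of the parts. With absolute identical or ternary utilities, we compute a Pareto-optimal allocation that is EF1 for the whole and for every part. We also show that, with general utilities, the guarantee of Aleksandrov and Walsh is incompatible with Pareto-optimality.

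## 1 Introduction

In a mixed manna, an agent may like an item, dislike it or be indifferent to it. With additive utilities, an EF1 allocation always exists [2]. Aleksandrov and Walsh [1, Theorem 1] strengthened this to *envy-freeness by parts*, or EF1³: the allocation of the goods, the allocation of the bads and the whole allocation can all be EF1.

Agents often group items by other criteria, such as the week in which they arrive or the project to which they belong. There can be many such parts, and each can contain goods, bads and items on whose sign the agents disagree. We ask whether envy-freeness by parts survives in this setting. For $n$ agents with additive utilities, we give three answers.

1. **Any two parts** and the whole can be EF1 together, in polynomial time (Theorem 1). The theorem of [1] is the case in which the items are split by sign.
2. **For any number of parts**, some allocation is EF1 for the whole and for all but at most $2n^2-1$ parts (Theorem 2). This bound depends on neither the number of parts nor the number of items. The proof uses a fixed point and gives no guarantee for the exceptional parts.
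3. **With absolute identical or ternary utilities**, no exceptions are needed. We also obtain Pareto-optimality (PO) and polynomial time (Theorem 3). This extends Theorems 2, 4 and 6 of [1] to every partition.

Theorem 2 is the main technical result. We also answer negatively the question from [1] of whether EF1³ and PO are compatible with general utilities (Proposition 2).

Sections 2–4 contain related work, definitions and an example. Section 5 treats general utilities, Section 6 treats the restricted domains, and Section 7 concludes.

## 2 Related work

For goods, Cookson, Ebadian and Shah [9] study our question with days as parts. They obtain EF1 for every day and for the whole when there are two agents or identical rankings. In general, their guarantee for the whole is proportionality up to one good. They also describe how two days can be handled by round-robin in opposite orders. Biswas and Barman [5] obtain EF1 for the whole when each category of goods must be divided evenly in number. Their algorithm permutes bundles among agents, which can destroy EF1 within a category. We use their idea of serving agents in a topological order of the envy graph.

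For mixed manna, EF1 has recently been extended to unequal entitlements [12, 15] and combined with ex-ante envy-freeness [3]. These guarantees concern the whole only. Choi, Li and Teh [8] obtain EF1 and PO for every prefix of a sequence of single items, in the domain of our Section 6.

The closest work in technique is by Aziz, Lu, Mackenzie and Suzuki [4]. They merge goods with bads to compute an allocation that is EF1 and can be made envy-free by payments. Our packets follow their idea, and Lemma 3 reproves their existence result in the form that we need. The EF1 claims of Theorem 1 can also be deduced from their result by rescaling utilities. Our direct algorithm has two further properties, on which Theorems 2 and 3 depend.

Forbidding envy from agents of higher priority was studied for goods by Bu et al. [7]. Repeated maximum-weight matchings come from Brustle et al. [6]. Fixed points over agents' weights are used, for example, in [11, 14]. For mixed manna, however, a weighted welfare maximizer need not be EF1 for any choice of weights [13]. We therefore allocate some items outside the weighted construction.

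## 3 Formal preliminaries

There are $n\ge2$ agents and a set $[m]$ of indivisible items, partitioned into *parts* $P_1,\dots,P_k$. Agent $a$ has an additive utility function $u_a$, and *likes* a set $X$ if $u_a(X)>0$. An item is a *pure bad* if every agent has negative utility for it. An *allocation* $A=(A_1,\dots,A_n)$ is a partition of the items.

The *advantage* of $a$ over $b$ on a set $S$ is $u_a(A_a\cap S)-u_a(A_b\cap S)$. Agent $a$ *envies* $b$ on $S$ if this is negative.

**Definition 1 (EF$c$).** An allocation is EF$c$ *for $S$* if, for all $a,b$, we can delete at most $c$ items from $S$ so that $a$ does not envy $b$ on the remaining set.

**Definition 2 (non-wastefulness).** An allocation is *non-wasteful* if every item that somebody likes goes to an agent who likes it, and every other item that is not a pure bad goes to an agent with zero utility for it.

**Definition 3 (PO).** An allocation is *Pareto-optimal* if no allocation makes one agent better off and no agent worse off.

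The property EF1³ requires EF1 for the whole, for the items that their holders like, and for the items that their holders dislike. For a non-wasteful allocation, the last two sets are the items that somebody likes and the pure bads.

If nobody likes an item and it is not a pure bad, we give it to an agent with zero utility for it. This decreases no advantage. In the proofs of the positive results, we may thus assume that every item is a pure bad or is liked by somebody.

## 4 Further motivation

Two flatmates have identical utilities. On Saturday, they divide a concert ticket (utility $3$) and the washing-up ($-1$). On Sunday, they divide a cinema ticket ($1$) and the cleaning ($-3$). Giving the concert and the cleaning to one of them, and the rest to the other, is EF1³. Yet it is EF1 for neither day. This cannot be repaired within EF1³.

**Proposition 1.** *There is a problem with two agents, identical utilities and two parts in which no EF1³ allocation is EF1 for both parts.*

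*Proof.* In the example, EF1 for a day forces both items of that day to one agent. EF1 for the goods separates the two tickets. The utilities are therefore $2$ and $-2$, and no single deletion removes an envy of $4$. □

Thus, a new partition must in general replace the partition by sign.

## 5 General additive utilities

We first combine items into *packets*. A pure bad that belongs to no packet is *loose*.

**Lemma 1.** *Let $h\in\{1,\infty\}$. Any set of items can be partitioned into packets and loose bads so that:*

* **(P1)** *Each packet $X$ is liked by somebody. Moreover, $u_a(X)\le u_a(o)$ for every agent $a$ and every $o\in X$ that is not a pure bad.*
* **(P2)** *A loose bad together with at most $h$ packets has non-positive utility for every agent.*

*For $h=1$, this takes polynomial time, and each packet has exactly one item that is not a pure bad.*

*Proof.* Start with all pure bads loose and every other item as a singleton packet. While (P2) fails, take a violating loose bad and family of packets, with the family as small as possible. Merge them into one packet $Y$, which somebody likes. By minimality, $u_a(Y\setminus X)\le0$ for every agent $a$ and every packet $X$ in the family. Hence $u_a(Y)\le u_a(X)$, and (P1) is preserved. Each merge uses up a loose bad, so the process ends. □

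By (P1), deleting one item from a packet held by $b$ helps $a$ at least as much as deleting the entire packet.

### 5.1 Case for two parts

**Theorem 1.** *With general additive utilities, we can compute in polynomial time a non-wasteful allocation that is E<!-- -->F1 for every part and EF$\lceil k/2\rceil$ for the whole. In particular, for any two parts, it is EF1 for both parts and for the whole.*

Taking the liked items and the pure bads as the two parts recovers [1, Theorem 1]. The proof uses the following procedure.

> **Algorithm 1** (input: a set of items and an ordering $1,\dots,n$ of the agents).
>
> 1. Apply Lemma 1 with $h=1$.
> 2. Pad the loose bads with fewer than $n$ zero-utility dummies, so that there are $qn$ in total. In each of $q$ rounds, agents $1,\dots,n$ pick a most preferred one. Let $W$ be the set of agents who pick a real bad in the first round, with $W=\emptyset$ if $q=0$.
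> 3. Allocate the packets by round-robin. In each round, the members of $W$ pick first, in increasing order, followed by the other agents in increasing order. An agent picks a most preferred packet, or passes if they like none of those left.

**Lemma 2.** *Algorithm 1 runs in polynomial time and returns a non-wasteful allocation with the following properties.*

1. *If $a<b$, then $a$ does not envy $b$.*
2. *If $a>b$, any envy of $a$ for $b$ disappears after deleting one pure bad held by $a$, or one item held by $b$ that is not a pure bad.*
3. *Suppose that there are $r$ pure bads, and that $a$ has utility at least $\theta>0$ for each of $r+n$ items. If $a<b$, then $a$ has advantage at least $\theta$ over $b$ after deleting at most one item. This item is held by $b$ and is not a pure bad.*

*Proof.* The running time is clear. Each packet goes to an agent who likes it, so (P1) gives non-wastefulness. The dummies are picked first, so $W$ is a suffix of the ordering.

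Let $F_b$ be the first packet of $b$, or $\emptyset$ if there is none. Compare each turn of $a$ in step 3 with the turn of $b$ in the following round. This gives
$$\text{advantage of $a$ on the packets}\ \ge\ -u_a(F_b).\tag{1}$$
If $a$ picks before $b$ in step 3, comparing turns in the same round gives
$$\text{advantage of $a$ on the packets}\ \ge\ u_a(F_a)-u_a(F_b)\ \ge\ 0.\tag{2}$$
To *clear* $F_b$ means to delete its only item that is not a pure bad, if $F_b\neq\emptyset$. What remains of $F_b$ has non-positive utility. After clearing, the lower bound in (1) therefore becomes $0$, and that in (2) becomes $u_a(F_a)$.

Under the hypothesis of property 3, at most $r$ merges occur. Thus, at least $n$ singleton packets are worth at least $\theta$ to $a$. It follows that $u_a(F_a)\ge\theta$. By (P2), also $-u_a(z)\ge\theta$ for every loose bad $z$.

We say that two agents are *alike* if both or neither belong to $W$.

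*Case 1: $a<b$ and they are alike.* Agent $a$ picks before $b$ in both steps, and so has no envy. After clearing $F_b$, the advantage is at least $u_a(F_a)$, which proves property 3.

*Case 2: $a<b$, $a\notin W$ and $b\in W$.* Let $z$ be the first bad of $b$. Agent $a$ picks a dummy in that round and precedes $b$ in all later rounds. The advantage on the loose bads is thus at least $-u_a(z)$. By (1) and (P2), there is no envy. After clearing $F_b$, the advantage is at least $-u_a(z)$, which proves property 3.

*Case 3: $a>b$, $a\in W$ and $b\notin W$.* Delete the last bad of $a$. The picks of $a$ in rounds $1,\dots,q-1$ are at least as good for $a$ as those of $b$ in rounds $2,\dots,q$. The first pick of $b$ is a dummy. By (2), no envy remains.

*Case 4: $a>b$ and they are alike.* They hold equally many loose bads. If they hold none, clear $F_b$ and use (1). Otherwise, delete the last bad of $a$, and let $z$ be the first real bad of $b$. Comparing consecutive rounds shows that the advantage on the loose bads is now at least $-u_a(z)$. By (1) and (P2), no envy remains. □

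*Proof of Theorem 1.* Run Algorithm 1 on each part, alternating between an ordering and its reverse. For any $a,b$, agent $a$ envies $b$ on at most $\lceil k/2\rceil$ parts. Deleting one item from each of these parts removes all envy. □

### 5.2 Case for any number of parts

The guarantee for the whole in Theorem 1 deteriorates with $k$. We next keep it at EF1.

**Theorem 2.** *With general additive utilities and any partition of the items, there is an allocation that is EF1 for the whole and for all but at most $2n^2-1$ parts.*

We allocate each part so that suitable payments remove all envy, and we use weights to balance the total payments. As the weights change, a part passes from one allocation to another by being taken apart and rebuilt. At most $n-1$ parts are in transit at once. Finally, property 3 of Lemma 2 absorbs the rounding error.

Scale the utilities so that $\sum_o|u_a(o)|\le1$ for each $a$. Apply Lemma 1 with $h=\infty$ to each part, and call the resulting packets and loose bads *atoms*. Define
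$$v_a(X)=\max\{u_a(X),0\}\ \text{ for a packet }X,\qquad v_a(z)=u_a(z)\ \text{ for a loose bad }z,$$
and extend $v_a$ additively to sets of atoms. Then $u_a\le v_a$, with equality on sets in which $a$ likes every packet. By (P2), applied to the packets that $a$ likes,
$$v_a(S)\le0\quad\text{if $S$ consists of a loose bad and packets from the same part.}\tag{3}$$

A *lot* for $a$ is either one packet that $a$ likes, or one loose bad together with zero or more packets from its part that $a$ likes. A *row* gives each agent a lot or nothing, with disjoint lots. A partial allocation $C$ of atoms is *supported* by payments $Q\in\mathbb R^n$ at weights $w\in\mathbb R^n_{>0}$ if
$$w_a\bigl(v_a(C_b)-v_a(C_a)\bigr)\le Q_b-Q_a\quad\text{for all }a,b.\tag{4}$$
These inequalities add over disjoint sets of atoms. Supporting payments exist if and only if no permutation of the bundles increases $\sum_aw_av_a(C_a)$. This is assignment duality, see [10] and [4, Theorem 2.6].

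**Lemma 3.** *For every $w\in\mathbb R^n_{>0}$, any set of atoms from one part has an allocation that is EF1 for its items and is a union of rows, each of which is supported at $w$.*

*Proof.* Pad the loose bads with fewer than $n$ dummies, so that there are $qn$ in total. If $q=0$, set $W=\emptyset$ and go directly to the packet rows below.

Otherwise, give each agent $a$ one bad or dummy $z_a$, using all dummies. Let $W$ be the set of agents with a real bad. Choose this assignment to maximize
$$\sum_a w_av_a(z_a)+\sum_{\text{packets }X}\ \max_{a\in W}w_av_a(X).$$
Give each packet that some member of $W$ likes to a member attaining the maximum. This is the first row, and its weighted welfare equals the displayed objective. Permuting its bundles yields another feasible assignment, whose objective is at least the permuted welfare. Hence, the row is supported.

Rows $2,\dots,q$ are successive maximum-weight matchings of all agents to remaining bads, with edge weights $w_av_a(\cdot)$. The *packet rows* are successive maximum-weight matchings of agents to remaining packets that they like, until no packet is left. No permutation improves such a row, so each is supported.

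By optimality, each agent weakly prefers their bad or dummy in a row to every bad in a later row. Likewise, their $v$-value in a packet row is at least their $v$-value for any later packet.

It suffices to check EF1 under $v$, since every agent likes their own packets. Fix $a,b$.

Suppose that $a$ holds no loose bad. If $b\in W$, there is no envy by (3). If $b\notin W$, delete the packet of $b$ in the first packet row, if any, and compare consecutive packet rows. By (P1), deleting one item suffices.

Suppose instead that $a$ holds a loose bad, and delete the one in row $q$. Compare each earlier real bad of $a$ with the bad of $b$ in the next row. It remains to show that the rest of the bundle of $b$ has non-positive $v_a$-value. If $a\in W$ and $b\notin W$, this holds because $a$ likes no packet of $b$. In every other case, the rest contains a real bad, and (3) applies. □

*Proof of Theorem 2.*

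**Step 1: a reserve.** For each agent, reserve the $2n-1$ packets that they like most, or all the packets that they like if there are fewer. The reserve meets at most $n(2n-1)$ parts. Steps 2–5 concern only unreserved atoms.

Choose $\gamma\in(0,1)$ smaller than every positive difference $v_a(S)-v_a(S')$ between sets of atoms. Fix $K>2/\gamma$ and $0<\eta<\gamma/4$. Let $\Pi$ be the convex hull of all permutations of $(1,K,\dots,K^{n-1})$. It has dimension $n-1$. Triangulate $\Pi$ so that each simplex has diameter at most $\eta$ in the maximum norm.

**Step 2: taking a part apart.** Fix a vertex $x$ of the triangulation and a part. Take the rows from Lemma 3 for weights $x$, with supporting payments. We empty these rows one after another.

For a row $C$ with payments $Q$, put $s_a=x_av_a(C_a)-Q_a$. Raise a threshold $\delta$ from below $\min_as_a$ to above $\max_as_a$. While $\delta<s_a$, agent $a$ keeps $C_a$ and pays $Q_a$. Once $\delta>s_a$, they hold nothing in this row and pay $-\delta$. At $\delta=s_a$, either choice is allowed.

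Every such state is supported. Indeed, the surplus of $a$ is $\max\{s_a,\delta\}$. Another agent's retained lot offers $a$ at most $s_a$, and an emptied position offers $\delta$. When $a$ drops $C_a$, their payment decreases by exactly $Q_a+s_a=x_av_a(C_a)$.

We turn this into a continuous path. At each drop, we pause $\delta$ and lower the *fraction* of the lot that is held from $1$ to $0$, interpolating the payment linearly. Drops occur one at a time. Each loose bad $z$ also has a *release level* $\rho_z$, initially $0$. Immediately after its lot has been dropped, we raise $\rho_z$ to $1$ while nothing else changes. When the row is empty, we move the common payment to $0$.

Parametrize the entire path by $\tau\in[0,1]$, so that $\tau=1$ is the allocation from Lemma 3, with all $\rho_z=0$. At $\tau=0$, nothing is held, all payments are $0$ and all $\rho_z=1$. At every $\tau$, at most one loose bad is neither fully held nor fully released.

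**Step 3: a continuous payment map.** Call the parts and the loose bads *objects*. Assign to them intervals of equal length that partition $[0,1]$. Also fix an ordering of the vertices of the triangulation.

Given $w\in\Pi$, cut $[0,1]$ into consecutive segments, one for each vertex $x$ in this ordering. The length of the segment is the barycentric coordinate of $w$ at $x$. At most $n$ segments have positive length. Let $\lambda_{e,x}$ be the fraction of the interval of object $e$ that lies in the segment of $x$, and put
$$\tau_e=\max\{0,\ 2\max_x\lambda_{e,x}-1\}.$$
These quantities are continuous in $w$. If $\tau_e>0$, the maximizing vertex $x(e)$ is unique and lies within distance $\eta$ of $w$. We say that $e$ is *cut* if $\tau_e<1$. At most $n-1$ objects are cut.

The state at $w$ consists of the following components.

* Each part $e$ is at position $\tau_e$ on its path for $x(e)$. Position $0$ does not depend on the vertex.
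* Each loose bad $z$ with $\tau_z>0$ is held as a separate lot, with fraction $\rho_z\tau_z$. Its holder $a$ maximizes $x(z)_av_a(z)$, with fixed tie-breaking, and pays that fraction of $x(z)_av_a(z)$. The other agents pay nothing for it.

A component of the second kind is supported at $x(z)$ when its fraction is $0$ or $1$. Its fraction is positive only after $z$ has completely left its row.

Let $\Psi_a(w)$ be the total payment of $a$. The map $\Psi$ is continuous, because $x(e)$ can change only where $\tau_e=0$.

By Brouwer's theorem, the map that sends $w$ to the Euclidean projection of $w-\Psi(w)$ onto $\Pi$ has a fixed point. Fix such a point $w$ and write $\Psi=\Psi(w)$. Then $w$ minimizes $\langle\Psi,\cdot\rangle$ over $\Pi$, so it is a convex combination of minimizing permutations of $(1,K,\dots,K^{n-1})$. Each of these assigns larger weights to smaller entries of $\Psi$. Therefore,
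$$\Psi_a<\Psi_b\ \Longrightarrow\ w_a\ge Kw_b.\tag{5}$$

**Step 4: rounding.** A *rounding* sets each fractional lot to be fully held or not held, with the corresponding payment. The fractional lots are disjoint, and each affects only its holder's bundle and payment. In every rounding $(C,Q)$, each component satisfies (4) at its own vertex. The components use disjoint atoms, whose absolute $v_a$-values sum to at most $1$. Hence, every rounding satisfies
$$w_a\bigl(v_a(C_b)-v_a(C_a)\bigr)\le Q_b-Q_a+\eta\quad\text{for all }a,b.\tag{6}$$

For a fractional lot, the *low* choice is to hold it if it contains a loose bad, and not to hold it otherwise. The opposite choice is *high*. By (3), the low choice has the weakly smaller payment.

For each agent $a$, switch their fractional lots from low to high one at a time. Their payment starts at or below $\Psi_a$ and ends at or above $\Psi_a$. We thus obtain bundles $C_a,C_a^+$, which differ by at most one such switch, with payments
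$$Q_a\le\Psi_a\le Q_a^+.$$
From now on, $(C,Q)$ is the rounding formed by these lower bundles.

**Step 5: envy in $C$.** We claim that, for all $a\ne b$,
$$Q_a\ge Q_b\ \Longrightarrow\ v_a(C_a)\ge v_a(C_b),\tag{7}$$
$$v_a(C_a^+)\ge v_a(C_b).\tag{8}$$
Claim (7) follows from (6), since $w_a\ge1$ and $\eta<\gamma$.

For (8), let $d=v_a(C_b)-v_a(C_a^+)$. Consider the rounding in which only $a$ takes the upper bundle. If $\Psi_a\ge\Psi_b$, then $Q_a^+\ge Q_b$, and (6) gives $d\le\eta$. Otherwise, add (6) for $(a,b)$ and for $(b,a)$ to get
$$w_ad\le w_b\bigl(v_b(C_b)-v_b(C_a^+)\bigr)+2\eta\le w_b+2\eta.$$
By (5), $d\le1/K+2\eta$. In both cases $d<\gamma$, and so $d\le0$.

**Step 6: completion.** A loose bad $z$ can be missing from $C$ for only two reasons. Either $z$ is cut, or it is the one bad of a cut part that is neither fully held nor fully released. Thus, at most $n-1$ loose bads are missing.

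Order the agents by non-decreasing $Q_a$. Run Algorithm 1 on all atoms outside $C$, including the reserve, treating each atom as one item with utilities $u$. The pure bads of this problem are exactly the missing loose bads. Let $D$ be the output and put $A_a=C_a\cup D_a$.

A part that is not cut and contains no reserved packet is allocated as in Lemma 3. The allocation is therefore EF1 for all but at most
$$(n-1)+n(2n-1)=2n^2-1$$
parts.

It remains to prove EF1 for the whole. Fix $a\neq b$, and recall that $u_a(C_a)=v_a(C_a)$ and $u_a(C_b)\le v_a(C_b)$. By (P1), it suffices to delete one loose bad of $a$ or one packet of $b$.

If $b$ precedes $a$, then $a$ has no envy in $C$ by (7). Property 2 of Lemma 2 handles $D$.

If $a$ precedes $b$, then $a$ has no envy in $D$. There are three cases.

* *$C_a^+=C_a$.* By (8), there is no envy in $C$ either.
* *$C_a^+$ is $C_a$ without a lot that contains a loose bad $z$.* Agent $a$ likes the packets in this lot, so $u_a(C_a\setminus\{z\})\ge v_a(C_a^+)$. By (8), deleting $z$ suffices.
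* *$C_a^+$ is $C_a$ with an additional packet $X$.* By (8), the envy in $C$ is at most $\theta=u_a(X)>0$. Since $X$ is unreserved, the reserve contains $2n-1$ packets worth at least $\theta$ to $a$. Property 3 of Lemma 2 applies with $r\le n-1$. After deleting at most one packet of $b$, the advantage in $D$ is at least $\theta$, which covers the envy in $C$. □

If all items are pure bads, the reserve is empty and at most $n-1$ parts are exceptional.

With general utilities, PO cannot be added to Theorem 1, even for the partition by sign and even if EF1 is relaxed.

**Proposition 2.** *For every $c\ge1$, there is a problem with two agents in which no PO allocation is EF$c$ both for the goods and for the bads. In particular, EF1³ and PO are incompatible.*

*Proof.* There are $c+1$ goods with utilities $(1,2)$ and $c+1$ bads with utilities $(-2,-1)$. EF$c$ for the goods gives agent 1 a good. EF$c$ for the bads prevents agent 2 from holding all of them, so agent 1 also has a bad. Moving one good and one bad to agent 2 raises both utilities by $1$. □

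## 6 Absolute identical and ternary additive utilities

We now assume that the agents who like an item have the same utility for it, and that all agents have the same utility for each pure bad. This is the domain of [1, Corollary 2]. It contains *absolute identical* utilities, where $|u_a(o)|$ does not depend on $a$. It also contains *ternary* utilities, which take values in $\{-\alpha,0,\beta\}$ for common $\alpha,\beta>0$.

**Theorem 3.** *In this domain, and for any partition, we can compute in polynomial time a PO allocation that is EF1 for every part $P_j$ and for every union $P_1\cup\dots\cup P_j$.*

*Proof.* Allocate the parts one after another with Algorithm 1. Before each part, order the agents by non-decreasing utility for their current bundles.

By non-wastefulness, each item goes to an agent with maximum utility for it. The allocation therefore maximizes the sum of utilities and is PO. For the same reason, $u_a(A_b)\le u_b(A_b)$ holds at every stage. No agent thus envies an earlier agent in the current ordering.

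Each part is EF1 by Lemma 2. For the unions, use induction on $j$. If $a$ precedes $b$ for $P_j$, then $a$ does not envy $b$ on $P_j$, and the deletion for the previous union still works. Otherwise, $a$ does not envy $b$ on the previous union, and the deletion for $P_j$ works. □

With utilities in $\{-\alpha,0,\alpha\}$, every deletion that reduces envy reduces it by exactly $\alpha$. In this case, EF1 coincides with envy-freeness up to any non-zero valued item (EFX). Theorem 3 then gives PO together with EFX for every part and for the whole.

## 7 Conclusions

We showed that envy-freeness by parts does not depend on splitting the items by sign. The table compares the guarantees, all for additive utilities.

| Utilities | Partition | Whole | Parts | PO | Source |
|---|---|---|---|---|---|
| general | by sign | EF1 | both EF1 | impossible (Prop. 2) | [1] |
| general | any two parts | EF1 | both EF1 | impossible (Prop. 2) | Thm 1, polynomial time |
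| general | arbitrary | EF1 | all but at most $2n^2-1$ are EF1 | not claimed | Thm 2, existence |
| absolute identical or ternary | arbitrary | EF1 | all EF1 | yes | Thm 3, polynomial time |

We have not determined whether the exceptions in Theorem 2 are necessary. In particular, we do not know whether three arbitrary parts and the whole can always be EF1 together. We also leave open whether the allocation in Theorem 2 can be computed in polynomial time.
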